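# Topology Matters Only through Heterogeneity: Near-Tight Complexity of Compressed Decentralized Optimization under Mean-Squared Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of rounds that $n$ agents need to find an $\epsilon$-stationary point of a non-convex objective, using mean-squared smooth stochastic gradients and a $\delta$-contractive compressor. For small enough $\epsilon$, we determine this number up to logarithmic factors on every connected graph, in the worst case over dimensions, objectives and compressors. If the agents have identical objectives, the answer is the same for all graphs, and compression multiplies the $\epsilon^{-2}$ term by at most about $\delta^{-1/2}$. Otherwise the graph enters through its mean distance times the Hessian dissimilarity, and through a one-time diameter term. The algorithm uses a known spanning tree. The lower bounds cover all randomized first-order algorithms. For identical objectives and unrestricted messages, the graph-independent rate also holds on unknown time-varying strongly connected digraphs, with $n$ additional rounds.

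## 1 Introduction

DoCoM [Yau and Wai, 2023] combines compression with variance reduction and attains the rate $\mathcal O((nT)^{-2/3})$ for the squared gradient norm. Its bound becomes independent of the network after about $n^3/(\delta^6\rho^{12})$ iterations, where $\rho$ is the spectral gap. We ask how much of this dependence on the network is necessary.

- **Identical objectives.** Up to logarithms, none of it is. A path is as fast as a complete graph (Corollary 1). This fails if one assumes only bounded variance [Tyurin and Richtárik, 2024].
- **Heterogeneous objectives.** We give upper and lower bounds that match up to logarithms on each connected graph, for small $\epsilon$ (Theorems 1 and 2). The graph parameter that multiplies $\epsilon^{-2}$ is the mean distance.
- **Samples versus rounds.** For identical objectives, throughout the range where cooperation helps, the samples per agent times the communication rounds is $\widetilde\Theta(\epsilon^{-4})$ (Corollary 2). Communication times are fixed in advance here.
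- **Time-varying graphs.** For identical objectives and unrestricted messages, the agents need no knowledge of the topology (Theorem 3).

The algorithm rests on the following observation. Estimating the change in the gradient over $k$ steps takes about $k^2$ samples. In a connected graph, every agent has at least $\min\{k,n\}$ agents within $k$ hops. For $k\le n$, they can return $k^2$ samples in $\mathcal O(k)$ rounds. We use this at every dyadic scale $k$.

## 2 Decentralized Optimization Problem

Agents $1,\dots,n$ are the vertices of a connected undirected graph. Their goal is a near-stationary point of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_\xi[f_i(x;\xi)],\qquad x\in\mathbb R^d. \tag{1}$$

Let $D$ be the diameter of the graph, and define the **mean distance**

$$\bar D=\min_v\frac1n\sum_{i=1}^n \operatorname{dist}(v,i).$$

**Assumption 1.** *We have $f(0)-\inf f\le\Delta$. The stochastic gradients are unbiased, have variance at most $\sigma^2$, and are* **mean-squared smooth**:

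$$\mathbb E_\xi\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L^2\|x-y\|^2\quad\forall i,x,y. \tag{2}$$

**Assumption 2.** *For every $i$, the map $\nabla f_i-\nabla f$ is $\tau$-Lipschitz, where $0\le\tau\le 2L$, and $\|\nabla f_i(0)-\nabla f(0)\|\le\zeta$.*

By Jensen's inequality, each $f_i$ is $L$-smooth. Assumption 2 therefore always holds with $\tau=2L$ and some finite $\zeta$. The case $\tau=\zeta=0$ is that of **identical objectives**.

## 3 Compressed Communication

**Assumption 3.** [Koloskova et al., 2019] *Conditionally on the past, each call to the compressor satisfies*

$$\mathbb E\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2,\qquad 0<\delta\le1. \tag{3}$$

*Calls made in the same round may be dependent.*

**Example 1.** The top-$k$ and random-$k$ sparsifiers have $\delta=k/d$.

**Example 2.** In each round, toss one common coin with success probability $\delta$. Set $\mathcal Q(x)=x$ on success and $\mathcal Q(x)=0$ otherwise.

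**Rounds.** A round consists of two steps.

1. Each agent may choose two points and observe its stochastic gradient at both, for one fresh sample.
2. Each agent may send one compressed vector to its neighbours.

At the end, one designated agent outputs $\hat x$. Let $T^\star$ be the least number of rounds in which, for every $d$, some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumptions 1–3. Algorithms may be randomized, and they know the graph and all parameters.

**Notation.** The letters $c,C$ denote positive absolute constants. We write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$ and

$$\lambda=1+\frac\sigma\epsilon,\qquad \ell_n=\ln(en),\qquad \Lambda=\ln\Big(n\Big(2+\frac{L\Delta}{\epsilon^2}+\frac\zeta\epsilon\Big)\Big).$$

## 4 Variance Reduction and Known Limits

- **Gossip methods.** The bounds for GT-HSGD [Xin et al., 2021] and DoCoM depend on $\rho$ even for identical objectives.
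- **Worst-case lower bounds.** Heterogeneous instances force $L\Delta/(\sqrt\rho\,\epsilon^2)$ rounds on certain graphs [Lu and De Sa, 2021], also under (2) [Chen et al., 2026]. Example 2 forces $L\Delta/(\delta\epsilon^2)$ rounds [Huang et al., 2022].
- **Graph-specific bounds.** Without (2), optimal times are given by [Tyurin and Richtárik, 2024] and, under bandwidth limits, by [Tyurin, 2026]. These times depend on the graph even for identical objectives. The former work collects samples from one neighbourhood of a pivot agent.
- **Server-based methods.** Suppose there are $R$ synchronizations with $k$ local samples between them. The methods of [Murata and Suzuki, 2021] and [Patel et al., 2022] then have error terms $\tau\Delta/R+L\Delta/(\sqrt kR)$. The lower bound of [Patel et al., 2022] has $k$ in place of $\sqrt k$.

Our estimator is a dyadic form of nested variance reduction [Zhou et al., 2020], as used in private optimization [Asi et al., 2021; Arora et al., 2023]. The new ingredient is that each level is assigned to a neighbourhood of a different radius.

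## 5 Variance Reduction with Nested Teams – NT-VR

Assume $\epsilon(\epsilon+\sigma)\le L\Delta$. Choose as **leader** a vertex attaining $\bar D$. Fix a breadth-first tree rooted there, and list the agents in breadth-first order.

**Hops.** To pass a vector $u$ to its neighbours, an agent starts from $\hat u=0$ and repeats $\hat u\leftarrow\hat u+\mathcal Q(u-\hat u)$ for $q$ rounds, as in [Huang et al., 2022]. We call this one *hop*.

On a subtree of depth $r$, a *broadcast* relays a vector downward in $r$ hops. A *collection* also takes $r$ hops. Starting at the deepest level, each agent passes upward the sum of its own vector and those received from its children. The leader then divides by the number of agents in the subtree.

**Parameters.** Let $K=2^J$ be the least power of two with $K\ge8L\Delta/\epsilon^2$. Then $J\ge3$ and $\lambda\le K\le16L\Delta/\epsilon^2$. Set

$$G_0=\sqrt{2L\Delta}+\zeta+\sigma,\qquad \alpha=\min\Big\{\frac{\epsilon}{5G_0},\frac1{20JK}\Big\},\qquad q=\Big\lceil\frac2\delta\ln\frac{2n}\alpha\Big\rceil.$$

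For each level $j=0,\dots,J-1$, set

$$\theta_j=\max\Big\{\frac{2^j}\lambda,\frac\lambda{2^j}\Big\},\quad w_j=\min\{J,\sqrt{\theta_j}\},\quad M_j=400\,w_j\min\{2^j,\lambda\}^2,\quad a_j=\frac{6J2^j\tau}L. \tag{4}$$

**Teams.** Fix a parameter $H>0$, with $H=q$ unless stated otherwise. The team $S_j$ is the shortest initial segment of the list that

- has at least $\min\{n,\sqrt{M_j/H}\}$ members, and
- contains every agent within distance $a_j\bar D$ of the leader.

Each team is a subtree. Its batch size is $b_j=\lceil M_j/|S_j|\rceil$.

**Algorithm.** Start from $x_0=0$. Every agent averages $\lceil25\lambda^2/n\rceil$ stochastic gradients at $0$. The leader collects the average of these vectors as $g_0$, and sets $x_1=-g_0/(2L)$.

For $t=1,\dots,K-1$, let $2^j$ be the largest power of two dividing $t$. Call $j$ the *level* of $t$, and put $t^-=t-2^j$.

1. The leader broadcasts $x_t$ and $x_{t^-}$ to $S_j$.
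2. Each $i\in S_j$ averages $\nabla f_i(\tilde x_t;\xi)-\nabla f_i(\tilde x_{t^-};\xi)$ over $b_j$ fresh samples. Tildes denote the copies that it received.
3. The leader collects the team average $d_t$ and sets

$$g_t=g_{t^-}+d_t,\qquad x_{t+1}=x_t-\frac{g_t}{2L}. \tag{5}$$

The output is uniform on $x_0,\dots,x_{K-1}$. The schedule is fixed in advance, so no control messages are needed.

## 6 Convergence Analysis of NT-VR

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold and let $\epsilon(\epsilon+\sigma)\le L\Delta$. On every connected graph, NT-VR achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within*

$$C\left[\frac{L\Delta\sigma}{n\epsilon^3}+\frac{L\Delta}{\epsilon^2}\min\Big\{\frac{\Lambda^2}{\sqrt\delta},\lambda\Big\}+\Lambda^3\frac{\bar D\tau\Delta}{\delta\epsilon^2}+\Lambda\frac D\delta\right]\text{ rounds.} \tag{6}$$

**Theorem 2 (Lower bound).** *Let $n\ge2$ and $\epsilon(\epsilon+\sigma)\ell_n\le cL\Delta$. On every connected graph, even for identical objectives,*

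$$T^\star\ge c\left[\frac{L\Delta\sigma}{n\epsilon^3}+\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1{\sqrt{\delta\ell_n}},\lambda\Big\}\right]. \tag{7}$$

*If in addition $\zeta\ge80n\epsilon$, then*

$$T^\star\ge c\left[\frac{\bar D\tau\Delta}{\delta\epsilon^2\ell_n}+\frac D\delta\right]. \tag{8}$$

When $\zeta>0$, these conditions hold for all sufficiently small $\epsilon$. Every term of (6) is then necessary up to logarithms. For identical objectives, the last two terms disappear.

**Corollary 1 (Graph independence).** *For identical objectives, under the conditions of (7), every connected graph has*

$$T^\star=\widetilde\Theta\left(\frac{L\Delta\sigma}{n\epsilon^3}+\frac{L\Delta}{\epsilon^2}\min\Big\{\frac1{\sqrt\delta},\,1+\frac\sigma\epsilon\Big\}\right),$$

*where $\widetilde\Theta$ hides powers of $\Lambda$.*

- **Dominant Term.** The $\epsilon^{-3}$ term is tight up to an absolute constant.
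- **Transient Time.** Ignoring logarithms and the one-time term $D/\delta$, the first term of (6) dominates once
$$T\gtrsim\frac{L\Delta}{\sigma^2}\,n^2\Big(\frac1{\sqrt\delta}+\frac{\bar D\tau}{\delta L}\Big)^3 .$$
On a ring with $L,\Delta,\sigma$ fixed, this is $n^2\delta^{-3/2}$ for identical objectives and at most $n^5\delta^{-3}$ in general. The bound for DoCoM is $n^{27}\delta^{-6}$.
- **Mean Distance.** A clique with a pendant path of length $\sqrt n$ has $\bar D=\mathcal O(1)$ and $D\asymp\sqrt n$. Thus the diameter can overstate the $\epsilon^{-2}$ term polynomially, even for arbitrary data.

For the next result, messages are uncompressed, and we count sampling rounds and communication rounds separately.

**Corollary 2 (Samples versus rounds).** *Consider identical objectives on any connected graph, under the conditions of (7). Let*

$$\frac{L\Delta}{\epsilon^2}\Big(1+\frac\sigma{n\epsilon}\Big)\le N\le c\,\frac{L\Delta\sigma}{\epsilon^3}.$$

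*Then $\mathcal O(N)$ sampling rounds and $\mathcal O(\Lambda^3L^2\Delta^2/(N\epsilon^4))$ communication rounds suffice. Conversely, an algorithm with $N$ sampling rounds and communication times fixed in advance needs $\Omega(L^2\Delta^2/(N\epsilon^4\ell_n))$ communication rounds.*

- **Linear Speedup.** For $C\le n\le\sigma/\epsilon$, linear speedup costs $\widetilde\Theta(nL\Delta/(\sigma\epsilon))$ communication rounds on every connected graph.
- **Local Steps.** Taking $N=kR$ shows that the $\sqrt k$ in the upper bound of [Patel et al., 2022] is necessary in this range, up to $\sqrt{\ell_n}$.

## 7 Comparison over Iteration Complexity

Table: Rounds to reach $\epsilon$-stationarity, with $L=\Delta=\sigma=1$ and $\epsilon\le\sqrt\delta$. Logarithms are omitted. The quantity $\overline G_0$ measures the initial gradients.

| Algorithm | Setting | Rounds in addition to $1/(n\epsilon^3)$ |
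|---|---|---|
| GT-HSGD | gossip, $\delta=1$ | $\frac{\overline G_0}{\rho^3\epsilon^2}+\frac{n^{0.5}}{\rho^{2.25}\epsilon^{1.5}}$ |
| DoCoM | compressed gossip | $\frac{n\overline G_0}{\delta^2\rho^4\epsilon^2}+\frac{n^{1.25}}{\delta^{2.25}\rho^{4.5}\epsilon^{1.5}}$ |
| CE-LSGD [Patel et al., 2022] | server, contacted every $1/\delta$ rounds | $\frac1{\sqrt\delta\epsilon^2}+\frac\tau{\delta\epsilon^2}$ |
| **NT-VR** | any connected graph, compressed | $\frac1{\sqrt\delta\epsilon^2}+\frac{\bar D\tau}{\delta\epsilon^2}+\frac D\delta$ |
| **NT-VR** | the same, identical objectives | $\frac1{\sqrt\delta\epsilon^2}$ |

## 8 Convergence on Time-Varying Graphs

Suppose now that each round has its own strongly connected digraph. The sequence of digraphs is fixed in advance and is unknown to the agents. The agents have distinct identifiers, and messages are unrestricted in size.

**Theorem 3.** *In this model, let the objectives be identical, let Assumption 1 hold, and let $\epsilon(\epsilon+\sigma)\le L\Delta$. Every agent can obtain a point with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within*

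$$C\left[\frac{L\Delta\sigma}{n\epsilon^3}+\Lambda^{5/2}\frac{L\Delta}{\epsilon^2}+n\right]\text{ rounds.}$$

*Under the conditions of (7), that lower bound holds with $\delta=1$ for every such sequence. The two bounds then match up to logarithms when $n\le L\Delta/\epsilon^2$.*

## 9 Proofs of the Upper Bounds

Summing two geometric series gives $\sum_j\theta_j^{-1/2}<7$. Also $2^{-j}\min\{2^j,\lambda\}^2=\lambda/\theta_j$. Hence

$$\sum_j\frac1{w_j}\le8,\qquad \sum_j2^{-j}M_j\le C\lambda,\qquad \sum_j2^{-j}\sqrt{M_j}\le20J^{3/2}. \tag{9}$$

### 9.1 Compression error

**Lemma 1.** *A broadcast of $u$ delivers copies with $\|\tilde u-u\|_{\mathbb E}\le\alpha\|u\|_{\mathbb E}$. A collection of vectors $u_i$ returns their average with error at most $\alpha\max_i\|u_i\|_{\mathbb E}$ in the same norm.*

*Proof.* Put $\beta=\alpha/(2n)$. By (3), one hop has relative error at most $(1-\delta)^{q/2}\le\beta$. After $r\le n$ hops, the relative error of a broadcast is at most $(1+\beta)^r-1\le\alpha$.

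For a collection, let $e_v$ be the error in the vector delivered by $v$, relative to the exact sum over its subtree. Let $U_v$ be the sum of $\|u_i\|_{\mathbb E}$ over that subtree. Then

$$\|e_v\|_{\mathbb E}\le\beta U_v+(1+\beta)\sum_{v'\text{ child of }v}\|e_{v'}\|_{\mathbb E}.$$

Induction on the height $r$ of $v$ gives $\|e_v\|_{\mathbb E}\le((1+\beta)^{r+1}-1)U_v\le\alpha U_v$. Sum over the leader's children and divide by the team size. ∎

### 9.2 Tracking error

Let $V=\sum_{t<K}\mathbb E\|x_{t+1}-x_t\|^2$. It is finite, by induction on $t$ using (2) and Lemma 1.

**Lemma 2.** $\displaystyle\sum_{t<K}\mathbb E\|g_t-\nabla f(x_t)\|^2\le\tfrac95L^2V+\tfrac12K\epsilon^2$.

*Proof.* For $s\ge1$, let $d_s^\circ$ be the team average computed from the same samples as $d_s$, but with exact communication in step $s$. Let $\bar d_s$ be its mean given the history before step $s$. Define the noise, bias and compression error by

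$$\nu_s=d_s^\circ-\bar d_s,\qquad \mu_s=\bar d_s-\big(\nabla f(x_s)-\nabla f(x_{s^-})\big),\qquad \chi_s=d_s-d_s^\circ.$$

Decompose $g_0-\nabla f(0)=\nu_0+\chi_0$ in the same way. Here $\mu_0=0$, because all agents take part. Then

$$g_t-\nabla f(x_t)=\sum_{s\in\mathcal A(t)}(\nu_s+\mu_s+\chi_s),\qquad \mathcal A(t)=\{t,t^-,(t^-)^-,\dots,0\}. \tag{10}$$

The set $\mathcal A(t)$ contains at most one index of each level. Level $j$ has $K/2^{j+1}$ indices, and each belongs to $\mathcal A(t)$ for exactly $2^j$ values of $t$. The intervals $[s^-,s)$ of one level are disjoint, so Cauchy–Schwarz gives

$$\sum_{s\text{ of level }j}\mathbb E\|x_s-x_{s^-}\|^2\le2^jV. \tag{11}$$

We bound the contribution of each type of error in (10) to the sum over $t$.

**Noise.** The $\nu_s$ are martingale differences, and at level $j$,

$$\mathbb E\|\nu_s\|^2\le\min\{L^2\,\mathbb E\|x_s-x_{s^-}\|^2,\,4\sigma^2\}/M_j.$$

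By (11), a level with $2^j\le\lambda$ contributes at most $4^jL^2V/M_j=L^2V/(400w_j)$. Any other level contributes at most $2K\sigma^2/M_j\le K\epsilon^2/(200w_j)$. The index $0$ contributes at most $K\epsilon^2/25$. By (9),

$$\sum_t\mathbb E\Big\|\sum_{s\in\mathcal A(t)}\nu_s\Big\|^2\le\frac{L^2V}{50}+\frac{2K\epsilon^2}{25}.$$

**Bias.** Let $\phi_j=1-|S_j|/n$. Markov's inequality for the distance to the leader gives $a_j\phi_j\le1$.

The vectors $\nabla(f_i-f)(x_s)-\nabla(f_i-f)(x_{s^-})$ sum to zero over all agents. Each has norm at most $\tau\|x_s-x_{s^-}\|$, and $\mu_s$ is their average over $S_j$. Therefore

$$\|\mu_s\|\le\tau\min\Big\{1,\frac{\phi_j}{1-\phi_j}\Big\}\|x_s-x_{s^-}\|\le2\tau\phi_j\|x_s-x_{s^-}\|\le\frac{L\|x_s-x_{s^-}\|}{3J2^j}.$$

Cauchy–Schwarz over the $J$ levels, together with (11), gives

$$\sum_t\mathbb E\Big\|\sum_{s\in\mathcal A(t)}\mu_s\Big\|^2\le J\sum_j2^j\cdot\frac{L^2}{9J^24^j}\cdot2^jV=\frac{L^2V}9.$$

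**Compression.** Every iterate satisfies $\|x_t\|_{\mathbb E}\le X:=\sqrt{KV}$. By (2) and Lemma 1, inexact broadcasts change an agent's vector by at most $2\alpha LX$ in $\|\cdot\|_{\mathbb E}$. The vector itself has norm at most $4LX$. Thus $\|\chi_s\|_{\mathbb E}\le6\alpha LX$ for $s\ge1$.

Since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, we also have $\|\chi_0\|_{\mathbb E}\le\alpha G_0$. By the choice of $\alpha$,

$$\sum_t\mathbb E\Big\|\sum_{s\in\mathcal A(t)}\chi_s\Big\|^2\le2K\alpha^2G_0^2+72J^2K^2\alpha^2L^2V\le\frac{2K\epsilon^2}{25}+\frac{L^2V}5.$$

Add the three bounds and multiply by $3$. ∎

### 9.3 Descent and running time

By $L$-smoothness, the step (5) satisfies

$$4L\big(f(x_{t+1})-f(x_t)\big)\le-\|\nabla f(x_t)\|^2-2L^2\|x_{t+1}-x_t\|^2+\|g_t-\nabla f(x_t)\|^2.$$

Summing and applying Lemma 2 gives, for every $H>0$,

$$\sum_{t<K}\mathbb E\|\nabla f(x_t)\|^2\le4L\Delta+\tfrac12K\epsilon^2\le K\epsilon^2. \tag{12}$$

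This is the required accuracy. It remains to count rounds.

**Lemma 3.** *Let $\Gamma=\min\{J^{3/2}\sqrt H,\lambda\}$. NT-VR uses at most $CK(1+\lambda/n+\Gamma)$ sampling rounds and at most $D+CK(\Gamma/H+J^2\bar D\tau/L)$ hops.*

*Proof.* Put $\Gamma_j=\min\{M_j,\sqrt{HM_j}\}$. Since $|S_j|\ge\max\{1,\min\{n,\sqrt{M_j/H}\}\}$, we have

$$b_j\le1+M_j/n+\Gamma_j.$$

A subtree with $k$ vertices has depth at most $k-1$. The size requirement on $S_j$ therefore needs depth $0$ if $M_j\le H$, and depth at most $\sqrt{M_j/H}$ otherwise. Hence the depth of $S_j$ satisfies

$$r_j\le\Gamma_j/H+a_j\bar D.$$

Level $j$ runs $K/2^{j+1}$ times, each time using $b_j$ sampling rounds and $3r_j$ hops. By (9), $\sum_j2^{-j}\Gamma_j\le C\Gamma$. By (4), $\sum_j2^{-j}a_j=6J^2\tau/L$.

Initialization takes at most $D$ hops and $1+25\lambda^2/n\le1+25K\lambda/n$ sampling rounds. Summing proves the lemma. ∎

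**Proof of Theorem 1.** Take $H=q$ in Lemma 3 and charge $q$ rounds per hop. Then use $q\le C\Lambda/\delta$ and $J\le C\Lambda$. ∎

**Upper bound in Corollary 1.** Run NT-VR on the first $n'=\min\{n,\lceil\lambda\sqrt\delta\rceil\}$ agents. They form a connected network with the same objective $f$, and

$$\lambda/n'\le\lambda/n+\min\{\delta^{-1/2},\lambda\}.$$

If $\lambda\sqrt\delta\le1$, their diameter $D'$ is $0$. Otherwise $D'/\delta\le\lambda/\sqrt\delta\le L\Delta/(\sqrt\delta\epsilon^2)$. Now apply (6). The matching lower bound is (7). ∎

**Upper bound in Corollary 2.** Put $\omega=N\epsilon^2/(L\Delta)$, so that $\omega\ge\max\{1,\lambda/n\}$. Use the first $\lceil\lambda/\omega\rceil$ agents, exact hops of one round each, and $H=\omega^2/J^3$. Lemma 3 gives $\mathcal O(K\omega)$ sampling rounds and $\mathcal O(KJ^3/\omega)$ hops. ∎

### 9.4 Proof of Theorem 3

**Protocol.** A *task for step $t$* consists of a history $(x_0,\dots,x_t;g_0,\dots,g_{t-1})$, a creation round, and the identifier of its creator. Tasks are ranked by larger $t$, then earlier creation, then smaller identifier. All agents start with the same task for step $0$.

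In each round, an agent holding a task with $t<K$ draws a sample and computes the *result* $\nabla f_i(x_t;\xi)-\nabla f_i(x_{t^-};\xi)$. For $t=0$, the result is $\nabla f_i(0;\xi)$.

Each agent then sends its task and all results it knows for that task. It keeps the best-ranked task it has seen, together with all distinct results for it.

Let $M=M_j$ if $t$ has level $j$, and $M=25\lambda^2$ if $t=0$. An agent that knows at least $M$ results averages them, performs the update of NT-VR, and creates a task for step $t+1$.

**Progress.** Consider the best-ranked task at the moment when step $t$ first appears. It remains best-ranked until step $t+1$ appears. Until then, strong connectivity ensures that the task, and each result for it, reaches a new agent in every round unless all agents already have it. This is the flooding argument of [Kuhn et al., 2010].

If $n\le\sqrt M$, then spreading the task, sampling, and spreading the results take at most $2n+\lceil M/n\rceil$ rounds.

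Otherwise put $k=\lceil\sqrt M\rceil\le n$, and divide time into blocks of $3k$ rounds. Among the first $\lfloor\log_2n\rfloor+1$ blocks, there is one in which the number of holders of the task at most doubles. Let $n_0$ be that number at the start of this block.

The first $2k$ rounds of the block produce at least $2kn_0$ results. At its end, each result is known to at least $k$ of the at most $2n_0$ holders. Some holder therefore knows at least $k^2\ge M$ results.

In both cases, the step finishes within $M/n+C\ell_n\sqrt M$ rounds. By (9), step $K$ appears within $CK(\lambda/n+\ell_nJ^{3/2})$ rounds. After $n$ more rounds, every agent holds the same final task and outputs a uniform iterate among its $x_0,\dots,x_{K-1}$.

**Accuracy.** The graph sequence alone determines which tasks and samples lead to the final task. Along this chain, each step averages at least $M$ independent samples, drawn after its points were fixed. Thus Lemma 2 applies with $\mu_s=\chi_s=0$, and (12) follows. The lower bound is proved in Section 10.2. ∎

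## 10 Proofs of the Lower Bounds

We adapt the randomly rotated chain of [Carmon et al., 2020] and its stochastic version in [Arjevani et al., 2023]. Bounding progress between synchronizations follows [Woodworth, 2021]. Splitting the chain between distant agents follows [Lu and De Sa, 2021].

We use the compressor of Example 2. Call a communication step *open* if its coin succeeds. In an open step, we allow neighbours to exchange everything they know.

### 10.1 A hard family

Fix $p\in(0,1]$ and weights $\omega_{ij}\in[0,W]$, for agents $i$ and integers $j\ge1$, such that $\frac1n\sum_i\omega_{ij}=1$ for every $j$. Samples are Bernoulli$(p)$ variables.

Give each agent a counter $\pi_i$, initially $0$.

- In a sampling step, $\pi_i$ increases by one if $\xi=1$ and $\omega_{i,\pi_i+1}>0$.
- In an open step, $\pi_i$ becomes the largest counter among $i$ and its neighbours.

Let $\pi$ be the largest counter at the end of the run.

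**Lemma 4.** *There are absolute constants $c_0\le1\le C_1$ with the following property. Let $L'>0$, and suppose*

$$m=\Big\lfloor\frac{c_0\sqrt p\,L'\Delta}{W\epsilon^2}\Big\rfloor\ge1,\qquad \mathbb E\pi\le\frac m4.$$

*Then, in sufficiently large dimension, every algorithm has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ on some instance with*

- *gap at most $\Delta$ and mean-squared smoothness constant $L'$;*
- *variance at most $C_1W^2\epsilon^2(1-p)/p$;*
- *$\|\nabla f_i(0)-\nabla f(0)\|\le80W\epsilon$ for all $i$.*

*If all weights equal $1$, the objectives are identical.*

*Proof.* **Construction.** Let $h$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Phi(t)=4+2\arctan t$. Then $0<\Phi<8$, and $\Phi'\ge1$ on $[-1,1]$.

For $z\in\mathbb R^m$, with $z_0=1$, set

$$\psi_j(z)=h(z_{j-1})\Phi(z_j),\qquad E_j(z)=\sum_{k\ge j}h(2z_k)^2,\qquad \Theta_j(z)=1-h(E_j(z)).$$

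Let $\Psi=-\sum_{j=1}^m\psi_j$, and fix an absolute constant $C_0\ge1$ with $\|\nabla\Psi\|\le C_0\sqrt m$. Define

$$r_0=20C_0\sqrt m,\qquad s(x)=\sqrt{1+\|x\|^2/r_0^2},\qquad P(x)=x/s(x).$$

Let $U=(u_1,\dots,u_m)$ be a uniformly random orthonormal frame in $\mathbb R^d$. With $z=U^\top P(x)$, define

$$F_i(x;\xi)=\frac{\|x\|^2}{20}-\sum_{j=1}^m\omega_{ij}\,\psi_j(z)\Big[1+\Big(\frac\xi p-1\Big)\Theta_j(z)\Big]. \tag{13}$$

The average over agents and samples is $F(x)=\|x\|^2/20+\Psi(z)$. Its gap is at most $8m$. Also $\nabla F_i(0)=-2\omega_{i1}u_1$ for the expected local objectives.

**Regularity.** The function $\sum_j\omega_{ij}\psi_j$ has gradient norm at most $CW\sqrt m$. Its Hessian is tridiagonal, with norm at most $CW$.

We have $\|\nabla E_j\|^2\le CE_j$, and $\Theta_j$ is constant where $E_j\ge1$. Hence the gradient and Hessian of $\Theta_j$ are bounded by absolute constants.

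The product $\psi_j\Theta_j$ and its derivatives vanish outside $\{z_{j-1}>\frac12,\ E_j<1\}$. These sets are disjoint for different $j$. So $\sum_j\omega_{ij}\psi_j\Theta_j$ has gradient and Hessian bounded by $CW$.

The Jacobian of $P$ is $s^{-1}(I-PP^\top/r_0^2)$. It has norm at most $1$ and is $(C/r_0)$-Lipschitz. Since $\mathbb E(\xi/p-1)^2=(1-p)/p$, the function (13) has gradient variance at most $CW^2(1-p)/p$. Its mean-squared smoothness constant is at most $C_2W/\sqrt p$, for an absolute constant $C_2$.

**Large gradient.** We claim that $z_m<1$ implies $\|\nabla F(x)\|\ge1/20$.

If $\|x\|>r_0$, then $\|\nabla F(x)\|\ge r_0/10-C_0\sqrt m\ge1$.

Otherwise $1\le s\le\sqrt2$. Let $j\ge1$ be the first index with $z_j<1$. Then $\partial_j\Psi\le-\Phi'(z_j)$, and

$$\langle u_j,\nabla F(x)\rangle=\frac{\partial_j\Psi}s+z_j\left[\frac s{10}-\frac{\langle P,U\nabla\Psi\rangle}{s\,r_0^2}\right].$$

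The bracket lies in $[\frac1{20},\frac15]$. If $z_j\le-1$, the right side is at most $-\frac1{20}$. If $|z_j|<1$, it is at most $-2^{-1/2}+\frac15$. This proves the claim.

**Hidden directions.** Suppose that a query of agent $i$ satisfies

$$\langle u_k,P(x)\rangle<\tfrac14\quad\text{for all }k>\pi_i, \tag{14}$$

where $\pi_i$ is the counter before sampling. Near this point, the terms of (13) with $j>\pi_i+1$ vanish. The terms with $j\le\pi_i$ involve only $u_1,\dots,u_{\pi_i}$. The term $j=\pi_i+1$ has coefficient $\omega_{ij}\xi/p$. The answer is therefore unchanged if all $u_k$ beyond the updated counter are replaced by zero.

Consider an ideal run in which this replacement is always made. Condition on the samples, the coins and the algorithm's randomness, which fixes all counters. By induction, the state of agent $i$ depends on $U$ only through $u_1,\dots,u_{\pi_i}$.

For any point $x$ chosen by this agent and any $k>\pi_i$, rotational invariance gives

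$$\mathbb E\langle u_k,P(x)\rangle^2\le r_0^2/(d-m).$$

With $N$ sampling steps, there are at most $2nN+1$ query and output points. Take $d\ge m+64(2nN+1)m\,r_0^2$. By Chebyshev's inequality and a union bound, all these points satisfy (14) with probability at least $3/4$. On that event, the real and ideal runs coincide.

By Markov's inequality, $\pi<m$ with probability at least $3/4$. Hence $\|\nabla F(\hat x)\|\ge1/20$ with probability at least $1/2$.

**Scaling.** Set $f_i(x;\xi)=40\epsilon\gamma\,F_i(x/\gamma;\xi)$, where $\gamma=40C_2W\epsilon/(L'\sqrt p)$. The listed properties hold for suitable $c_0$ and $C_1$, and $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$. Some fixed $U$ attains at least this average. ∎

### 10.2 Identical objectives

Take all weights equal to $1$, $W=1$ and $L'=L$. The variance is at most $\sigma^2$ whenever

$$p\ge p_0:=\frac{C_1\epsilon^2}{C_1\epsilon^2+\sigma^2},\qquad\text{and}\quad p_0^{-1/2}\asymp\lambda.$$

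For such $p$, the condition of Theorem 2 gives $m\ge16\ell_n$.

Suppose there are $N$ sampling steps and $R$ open steps, with the latter independent of the samples. The largest counter rises by at most one per sampling step, and only if some sample equals $1$. Hence

$$\mathbb E\pi\le N\min\{1,np\}. \tag{15}$$

In a stretch of $k$ sampling steps between open steps, the largest counter rises by at most $\max_iY_i$, where $Y_i\sim\mathrm{Bin}(k,p)$. We have $\mathbb E\max_iY_i\le\ln\sum_i\mathbb Ee^{Y_i}\le\ell_n+2pk$. Summing over the at most $R+1$ stretches gives

$$\mathbb E\pi\le(\mathbb ER+1)\ell_n+2pN. \tag{16}$$

**Proof of (7).** A run of $T$ rounds has $N=T$ and $\mathbb ER=\delta T$. With $p=p_0$, Lemma 4 and (15) give

$$T^\star\ge\frac m{4np_0}\ge c\,\frac{L\Delta\sigma}{n\epsilon^3}.$$

Next take $p=\min\{1,\max\{p_0,\delta\ell_n\}\}$. Then $\mathbb E\pi\le m/16+3pT$, by (16) if $p<1$ and by (15) if $p=1$. So

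$$T^\star\ge\frac m{16p}\ge c\,\frac{L\Delta}{\epsilon^2\sqrt p},$$

which gives the second term of (7).

Neither argument uses the graph. Both therefore also prove the lower bound in Theorem 3. ∎

**Lower bound in Corollary 2.** Let the open steps be the $R$ prescribed communication rounds, and choose $\sqrt p=c_0L\Delta/(32N\epsilon^2)$. The range of $N$ ensures $p_0\le p\le1$, and we have $m\ge16pN$.

By (16), $\mathbb E\pi\le R\ell_n+3m/16$. Lemma 4 then forces

$$R\ell_n\ge\frac m{16}\ge pN=\Big(\frac{c_0}{32}\Big)^2\frac{L^2\Delta^2}{N\epsilon^4}.\qquad∎$$

### 10.3 Heterogeneous objectives

The next lemma uses region growing [Leighton and Rao, 1999].

**Lemma 5.** *Every connected graph with $n\ge2$ has disjoint nonempty vertex sets $A,B$ such that*

$$\operatorname{dist}(A,B)\,\frac{\min\{|A|,|B|\}}n\ge\frac{\bar D}{20\ell_n}.$$

*Proof.* Let $\kappa$ be the maximum of the left side. A balanced partition shows that $\kappa\ge1/3$. Put $s=\lceil8\kappa\rceil\le11\kappa$.

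Repeat the following until no vertex remains. Pick a remaining vertex $v$, and let $B_k$ be the set of remaining vertices within distance $ks$ of $v$ in the original graph. Take the least $k\ge0$ with $|B_{k+1}|\le2|B_k|$; it satisfies $k\le\log_2n$. Call $B_k$ a *core*, and remove $B_{k+1}$.

The cores contain at least $n/2$ vertices in total, and they are pairwise more than $s$ apart. If each had at most $n/4$ vertices, we could group them greedily into two sets of size at least $n/8$. This would contradict the definition of $\kappa$.

So some core $B_*$ has more than $n/4$ vertices. Let $v_*$ be its centre. For $r\ge1$, let $A_r$ be the set of vertices at distance at least $r$ from $B_*$. Since $\min\{|A_r|,|B_*|\}\ge|A_r|/4$, we have $|A_r|/n\le4\kappa/r$. Therefore

$$\bar D\le\frac1n\sum_i\operatorname{dist}(v_*,i)\le s\log_2n+\sum_{r=1}^n\frac{4\kappa}r\le20\kappa\ell_n.\qquad∎$$

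**Proof of (8), diameter term.** Some agent $v$ is at distance at least $D/2$ from the output agent. In dimension one and without noise, let

$$f_i(x)=\tfrac L2x^2\quad(i\ne v),\qquad f_v(x)=\tfrac L2x^2\pm4n\epsilon x.$$

Both instances satisfy Assumptions 1 and 2.

If $T\le D/(4\delta)$, then with probability at least $1/2$ there are fewer than $D/2$ open steps. On this event, the output does not depend on the sign. At any point, the average of $|f'|^2$ over the two signs is at least $16\epsilon^2$. So the algorithm fails on one instance, and $T^\star\ge D/(4\delta)$.

**Proof of (8), mean-distance term.** Assume $\tau>0$. Take $A,B$ from Lemma 5, and write $r=\operatorname{dist}(A,B)$ and $W=n/\min\{|A|,|B|\}$.

Set $\omega_{ij}=n/|A|$ for $i\in A$ and odd $j$. Set $\omega_{ij}=n/|B|$ for $i\in B$ and even $j$. All other weights are zero.

Apply Lemma 4 with $p=1$ and $L'=\tau/2\le L$. The instance has no noise. Each $f_i$ is $(\tau/2)$-smooth and $80W\epsilon\le\zeta$, so Assumptions 1 and 2 hold.

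Only agents in $A$ create odd counter values, and only agents in $B$ create positive even ones. Each increase of the largest counter after the first therefore needs at least $r$ further open steps. Thus $\mathbb E\pi\le1+\delta T/r$.

If $m\ge8$, Lemmas 4 and 5 give

$$T^\star\ge\frac{mr}{8\delta}\ge c\,\frac rW\cdot\frac{\tau\Delta}{\delta\epsilon^2}\ge c\,\frac{\bar D\tau\Delta}{\delta\epsilon^2\ell_n}.$$

If $m<8$, then $\frac rW\cdot\frac{\tau\Delta}{\delta\epsilon^2}\le CD/\delta$, and the diameter bound gives the same conclusion. ∎

## 11 Conclusion

- Under mean-squared smoothness and for small $\epsilon$, Theorems 1 and 2 and Corollary 1 give the dimension-free round complexity on each connected graph, up to logarithms. The graph contributes only through differences between the agents' objectives.
- The lower bounds use high dimension and a worst-case contractive compressor. Particular compressors may allow faster algorithms.
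- NT-VR uses a leader and a spanning tree, and Theorem 3 uses large messages. We leave open whether plain gossip, or compressed messages on time-varying graphs, can attain the same rates.
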